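# EHRHARD'S INEQUALITY BEYOND CONCAVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does a curvature bound say about the entire distribution of a log density ratio? For a concave function of a Gaussian vector, Ehrhard's theorem gives the answer: its law is that of a concave function of one Gaussian variable. We extend this dimension reduction to nonconcave functions. For every Gaussian $Q$ and every log-concave $P$ on $\mathbb R^d$, the least $P$-mass of a set of $Q$-probability $\Phi(a)$ is log-concave in $a$. Consequently, if $\nabla^2g\preceq\rho I$, $Z$ is a standard Gaussian vector and $E$ is an independent standard exponential, then $g(Z)+\rho E$ has the law of $Y(Z_1)$ for a nondecreasing $Y$ with $Y''\le\rho$. The constant is optimal, and the exponential can be neither omitted nor scaled down. Both results follow from a Prékopa–Leindler inequality for integrals minimized under finitely many Gaussian constraints, with unrelated means and covariances. It contains the Prékopa–Leindler and Ehrhard–Borell inequalities, and its proof derives the second from the first. It also shows that the optimal error curve for testing any two Gaussians is concave in probit coordinates, and it yields an upper bound on a normalizing constant from the means of three bounded variables.

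## 1 INTRODUCTION

Let $Q=N(0,I)$ approximate a target $P\propto e^gQ$. The law of $g$ under $Q$ determines both KL divergences, the importance weights and the errors of the best test between $Q$ and $P$. Anonymous (2027) constrains one feature of this law: under regularity conditions, $\nabla^2g\preceq(1-\kappa)I$ with $0<\kappa\le1$ implies $\mathrm{KL}(Q\|P)\le\mathrm{Var}_Q(g)/(2\kappa)$.

At $\kappa=1$ that bound reflects a stronger fact. By Ehrhard's inequality, a concave $g$ has the law of a nondecreasing concave function of a single standard Gaussian. Small-deviation bounds, concavity of the normalized log-Laplace transform and sharp Rényi comparisons all follow (Paouris & Valettas, 2018; Chen, 2026; Fernández-Unzueta et al., 2025). But the log ratio of a Laplace or variational approximation is typically not concave. Is there a corresponding principle without concavity?

The obvious guess, that the one-dimensional function inherits the Hessian bound, is false (Section 4). The correct principle concerns *trimmed mass*. If $Q$ is Gaussian and $P$ is log-concave, then

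$$a\longmapsto\min\{P(A):Q(A)\ge\Phi(a)\}\quad\text{is log-concave.}$$

This holds in every dimension, with no smoothness and no curvature margin.

**Contributions.**

- **A Prékopa–Leindler inequality with Gaussian budgets** (Theorem 3.1). It extends the Ehrhard–Borell inequality to several Gaussian measures at once (Corollary 3.2). It also constrains the shape of the optimal error curve between any two Gaussians (Corollary 3.3).
- **Dimension reduction for log-concave targets** (Theorem 3.4). The log ratio has exactly the law it would have for a one-dimensional target with a log-concave distribution function.
- **Ehrhard's theorem for semiconcave functions** (Theorem 3.5). After exponential noise is added, Gaussian rearrangement preserves an upper Hessian bound without loss. Its two-sided form is a second-order counterpart of Gaussian isoperimetry.
- **A certificate that needs no moments** (Corollary 5.1). The part of the law of $g$ below one threshold bounds the whole upper tail. Under a curvature margin it bounds the normalizer.

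## 2 Setup: rearrangements, trimmed masses and budgets

Gaussian measures are nondegenerate, and sets and functions are Borel. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\gamma_s$ for the density of $N(0,sI)$ on $\mathbb R^d$. A real function $g$ is *$\rho$-semiconcave* if $g(x)-\rho\|x\|^2/2$ is concave.

**Rearrangement and trimming.** The *Gaussian rearrangement* of a random variable $X$ is

$$X^*(a)=\inf\{s:\Pr(X\le s)\ge\Phi(a)\}.$$

It is nondecreasing, and $X^*(Z_1)$ has the law of $X$ when $Z_1\sim N(0,1)$. For a function $g$, we write $g^*$ for its rearrangement under $Q$.

Let $Q$ be Gaussian with density $q$, let $p\ge0$ be integrable, and put $g=\log(p/q)\in[-\infty,\infty)$. By the Neyman–Pearson lemma, the *trimmed mass* of $p$ is

$$T_p(a):=\min\Big\{\int_Ap:\ Q(A)\ge\Phi(a)\Big\}=\int_{-\infty}^ae^{g^*(z)}\varphi(z)\,dz. \tag{1}$$

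The minimum is unchanged if indicators are replaced by functions with values in $[0,1]$. For a probability density $p$, it is the least type II error of a test of $Q$ against $p$ at level $\Phi(-a)$.

**Budgets.** Fix Gaussian measures $Q_1,\dots,Q_k$ on $\mathbb R^d$. A *cost* is a function $H:\mathbb R^d\times\mathbb R^k\to[0,\infty)$ that is nonincreasing in each of its last $k$ arguments and satisfies $H(x,t)\le m(x)$ for some integrable $m$. A *rule* is a map $\tau:\mathbb R^d\to\mathbb R^k$. For a *budget* $a=(a^1,\dots,a^k)\in\mathbb R^k$, define

$$I_H(a)=\inf\Big\{\int H(x,\tau(x))\,dx:\ \int\Phi(\tau^j)\,dQ_j\le\Phi(a^j)\text{ for all }j\Big\}. \tag{2}$$

**Compatible triples.** Fix $0<\lambda<1$. Three nonnegative functions $F_0,F_1,F_\lambda$ on a Euclidean space are *compatible* if

$$F_\lambda\big((1-\lambda)y+\lambda y'\big)\ge F_0(y)^{1-\lambda}F_1(y')^\lambda\quad\text{for all }y,y'.$$

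The Prékopa–Leindler inequality says that compatibility is preserved when a variable is integrated out against Lebesgue measure (Leindler, 1972; Prékopa, 1973). Directly from the definition, it is also preserved by a common log-concave factor, a common affine substitution, and an infimum over a common index set.

## 3 EHRHARD INEQUALITIES WITHOUT CONCAVITY

### 3.1 THE GENERAL INEQUALITY

**Theorem 3.1 (Prékopa–Leindler with Gaussian budgets).** *Let $Q_1,\dots,Q_k$ be arbitrary Gaussian measures on $\mathbb R^d$, and let $H_0,H_1,H_\lambda$ be compatible costs. Then, for all $a,a'\in\mathbb R^k$,*

$$I_{H_\lambda}\big((1-\lambda)a+\lambda a'\big)\ge I_{H_0}(a)^{1-\lambda}I_{H_1}(a')^\lambda. \tag{3}$$

*In particular, $I_H$ is log-concave whenever $H$ is.*

Costs that do not depend on $t$ give back the Prékopa–Leindler inequality.

**Why the probit scale appears.** Reveal $x$ gradually as the endpoint of a Brownian bridge, and track the remaining budget on the scale $\Phi^{-1}$. For a standard Gaussian vector $\xi$ and any vector $\sigma$,

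$$\mathbb E\,\Phi\big(t\sqrt{1+\|\sigma\|^2}+\sigma^\top\xi\big)=\Phi(t). \tag{4}$$

The update inside $\Phi$ therefore conserves the budget on average, and it is *affine* in $(t,\xi)$. Many small updates of this form approximate any rule. Thus (2) is a limit of dynamic programs built from affine substitutions, integrations and infima, each of which preserves compatibility. The innovations of every Gaussian path law are affine in the path, so the covariances of the $Q_j$ need not be related. Appendix A gives the proof.

For $A\subset\mathbb R^d$, let $\mathcal U(A)$ be the set of budgets too small to cover $A$. Precisely, $a\in\mathcal U(A)$ if there is no cover $A\subset D_1\cup\dots\cup D_k$ with $Q_j(D_j)<\Phi(a^j)$ for all $j$.

**Corollary 3.2 (Ehrhard's inequality for several Gaussians).** *If $A_\lambda\supset(1-\lambda)A_0+\lambda A_1$, then*

$$\mathcal U(A_\lambda)\supset(1-\lambda)\,\mathcal U(A_0)+\lambda\,\mathcal U(A_1).$$

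For $k=1$, $\mathcal U(A)=\{a:a\le\Phi^{-1}(Q_1(A))\}$, and this is the inequality of Ehrhard (1983) and Borell (2003). For $k=2$ the statement has content even when $A=\mathbb R^d$.

**Corollary 3.3 (Testing two Gaussians).** *For Gaussian measures $Q_1,Q_2$, let $\beta(\alpha)=\min\{Q_2(D^c):Q_1(D)\le\alpha\}$. Then $\Phi^{-1}\circ\beta\circ\Phi$ is concave.*

With equal covariances this curve is a line. With unequal covariances the optimal regions are bounded by quadrics, and neither they nor their complements need be convex.

### 3.2 LOG-CONCAVE TARGETS

**Theorem 3.4 (Trimmed Prékopa–Leindler inequality).** *Let $Q$ be Gaussian, and let $p_0,p_1,p_\lambda$ be compatible and integrable. Then, for all $a,a'\in\mathbb R$,*

$$T_{p_\lambda}\big((1-\lambda)a+\lambda a'\big)\ge T_{p_0}(a)^{1-\lambda}T_{p_1}(a')^\lambda. \tag{5}$$

*In particular, $T_p$ is log-concave for every integrable log-concave $p$.*

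Let $P$ have a log-concave density $p$, and let $P^*$ have density $e^{g^*}\varphi$ on $\mathbb R$. The pairs $(Q,P)$ and $(N(0,1),P^*)$ have identically distributed log ratios, and hence the same $f$-divergences and testing errors. By (1), the theorem says that the distribution function of $P^*$ is log-concave.

### 3.3 SEMICONCAVE FUNCTIONS

From here on $Q=N(0,I)$ and $Z\sim Q$. The variables $E,E'$ are standard exponentials, independent of each other and of $Z$.

**Theorem 3.5 (Ehrhard's theorem for semiconcave functions).** *Let $g:\mathbb R^d\to\mathbb R$ be $\rho$-semiconcave, with $\rho>0$.*

1. *The function $M(a)=\log\int_{-\infty}^ae^{g^*(z)/\rho}\varphi(z)\,dz$ is concave.*
2. *The rearrangement $(g(Z)+\rho E)^*$ is $\rho$-semiconcave.*
3. *If also $-g$ is $\rho'$-semiconcave, with $\rho'>0$, then $Y=(g(Z)+\rho E-\rho'E')^*$ satisfies $-\rho'\le Y''\le\rho$ in the sense of distributions.*

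For concave $g$, letting $\rho\downarrow0$ in part 2 recovers the concavity of $g^*$. The size of the noise depends only on $\rho$, whatever the dimension or the spread of $g$.

**Tails from two quantiles.** Put $X=g(Z)+\rho E$. For $u>0$ and $t\ge0$, part 2 applied at the points $-u,0,t$ gives

$$\Pr\Big(X>X^*(0)+\frac tu\big[X^*(0)-X^*(-u)\big]+\frac{\rho\,t(t+u)}2\Big)\le\Phi(-t).$$

The scale of the Gaussian term is a gap between two quantiles. No gradient or variance enters.

**Comparison with isoperimetry.** Gaussian isoperimetry is equivalent to the statement that rearrangement does not increase a Lipschitz constant (Sudakov & Tsirelson, 1974; Borell, 1975). Part 3 is the analogue for second derivatives. Suppose $\|\nabla^2g\|_{\rm op}\le\rho$ and put $X=g(Z)+\rho(E-E')$. Let $F_X$ be its distribution function, so that $N=\Phi^{-1}(F_X(X))$ is standard normal. Then $X=Y(N)$, and

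$$|X-Y(0)-Y'(0)N|\le\rho N^2/2\quad\text{almost surely.}$$

## 4 What cannot be improved: four examples

All four examples are one-dimensional, with $\rho=1$.

**The noise cannot be omitted.** Let $g(x)=x^2/2$ for $x\ge-1$ and $g(x)=1/2$ for $x<-1$. This function is 1-semiconcave. Its rearrangement equals $a^2/2$ for $a\ge1$, and equals $1/2$ on an interval ending at $a=1$. The slope jumps upward there, so $g^*$ is not $C$-semiconcave for any $C$.

**The noise cannot be scaled down.** Fix $0<c<1$ and let $X_n=(Z-\sqrt n)_+^2/2+cE$. For $s>0$, Laplace's method gives

$$-\frac1n\log\Pr(X_n>ns)\to\min_x\Big[\frac{x^2}2+\frac{\big(s-(x-1)_+^2/2\big)_+}c\Big]=\min\Big\{\frac sc,\frac{(1+\sqrt{2s})^2}2\Big\}.$$

The last equality holds because the bracket increases on $[0,1]$, is concave on $[1,1+\sqrt{2s}]$, and grows away from these intervals. Inverting the limit, for $t>0$,

$$X_n^*(\sqrt n\,t)/n\to\max\{ct^2/2,\ (t-1)_+^2/2\}.$$

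This function has an upward jump in slope at $t=1/(1-\sqrt c)$. The rescaling and the limit preserve $C$-semiconcavity, so no finite $C$ works for all $n$.

**The constant cannot be reduced.** Take $g(x)=x^2/2$ and add any independent noise. The rearrangement $Y$ of the sum satisfies $\liminf_{t\to\infty}Y(t)/t^2\ge1/2$. Hence it is not $C$-semiconcave for any $C<1$.

**The probit form fails for general targets.** Let $p\propto e^{\min(x,0)}\varphi(x)$, a log-concave probability density with nondecreasing log ratio. Then $T_p$ is its distribution function, and $\Phi^{-1}(T_p(a))/a\to1$ as $a\to\pm\infty$. A concave function with equal limiting slopes is affine, which would make $p$ Gaussian. So Corollary 3.3 does not extend to all log-concave alternatives.

## 5 Certifying a normalizer from bounded statistics

Anonymous (2027) observes that a rarely visited wall can make the empirical variance of $g$ unreliable. Theorem 3.5 gives a certificate whose inputs are all bounded. For a threshold $s$, set

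$$\pi_0=Q(g\le s),\qquad\pi_1=\mathbb E_Q[e^{g-s};g\le s],\qquad\pi_\rho=\mathbb E_Q[e^{(g-s)/\rho};g\le s].$$

**Corollary 5.1 (One-threshold certificate).** *Let $g$ be $\rho$-semiconcave, with $\rho>0$ and $0<\pi_0<1$. Put $a=\Phi^{-1}(\pi_0)$ and $b=\varphi(a)/\pi_\rho$. Then*

$$Q\big(g>s+\rho(a+b)u+\rho u^2/2\big)\le\Phi(-a-u),\qquad u\ge0. \tag{6}$$

*If $\kappa=1-\rho>0$, then*

$$\mathbb E_Qe^g\le e^s\Big[\pi_1+\frac1{\sqrt\kappa}\exp\Big(\frac{\rho^2b^2}{2\kappa}-\rho ab-\frac{\rho a^2}2\Big)\Phi\Big(\frac{\rho b-\kappa a}{\sqrt\kappa}\Big)\Big]. \tag{7}$$

**Finite samples.** The three inputs are means of variables in $[0,1]$. For fixed $s$ and $n$ independent draws, Hoeffding's inequality places all three within $\sqrt{\log(6/\delta)/(2n)}$ of their sample means with probability at least $1-\delta$. The supremum of (7) over that box is an upper confidence bound, valid in every dimension.

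**Comparison with the variance certificate.** The family $g(z)=\rho z^2/2+Bz$ is asymptotically extremal for the variance bound. Even so, that bound exceeds the true gap by $\rho^2/(4\kappa)+(\rho+\log\kappa)/2$ for every $B$. Now take $s=0$ and let $B\to\infty$. Since $\{g\le0\}=[-2B/\rho,0]$, both $a$ and $\rho b/B-1$ are $O(e^{-2B^2/\rho^2})$. The ratio of (7) to the true normalizer $\kappa^{-1/2}e^{B^2/(2\kappa)}$ therefore tends to one. We do not claim that (7) is the smaller certificate for every target.

## 6 Related work

**Ehrhard's inequality.** Ehrhard (1983) treated convex sets by symmetrization, and Borell (2003) treated Borel sets by a maximum principle. Barthe & Huet (2009), Ivanisvili & Volberg (2015), van Handel (2018) and Neeman & Paouris (2020) developed semigroup, Bellman-function, game and interpolation proofs. Several of these obtain the Prékopa–Leindler and Ehrhard inequalities as separate instances of one method. Theorem 3.1 couples the two in one inequality and admits unrelated covariances. Huang et al. (2026) study Ehrhard-type inequalities and sharp lower deviations under Cauchy-type measures, for convex functions. To our knowledge, Theorems 3.1, 3.4 and 3.5 have not appeared before.

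**Origins of the method.** Update (4) is a discrete form of the equation for $\Phi^{-1}$ of the heat flow, which underlies Borell's proof and van Handel's game. These are the closest antecedents of our argument. Treating an expectation constraint as a controlled martingale state is due to Bouchard et al. (2009). Our path laws are those of Föllmer (1985). Log-concavity of the bridge density is the same Cauchy–Schwarz step that Anonymous (2027) applies to drifts.

**Concentration and testing.** Two-sided Hessian bounds are known to give normal approximation (Chatterjee, 2009) and second-order concentration (Adamczak & Wolff, 2015; Bobkov et al., 2019). A one-sided bound gives the Bernstein inequality of Anonymous (2027). Those results bound distances, tails or Laplace transforms, whereas Theorem 3.5 constrains the quantile function at every point. The linear case of Corollary 3.3 is the reference curve of Gaussian differential privacy (Dong et al., 2022).

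## 7 Limitations and conclusion

**Limitations.** The budget measures must be Gaussian, and the curvature assumptions are global. We do not determine the equality cases, or exactly which curves $T_p$ occur. At $\kappa=0$ the tail bound (6) remains valid but gives no finite bound on the normalizer. We have not evaluated (7) on fitted posteriors.

**Conclusion.** The Prékopa–Leindler inequality survives minimization under Gaussian constraints measured on the probit scale. This extends Ehrhard's dimension reduction from concave log ratios to all log-concave targets and all semiconcave functions.

## A THE GENERAL INEQUALITY

### A.1 Removing randomization

A *randomized rule* draws $\tau(x)$ from a Markov kernel. Its cost and its constraints in (2) are averaged over the draw.

We use the following theorem of Dvoretzky et al. (1951). Given finitely many finite nonatomic measures $\nu$, and nonnegative functions $\psi_1,\dots,\psi_L$ summing to one, there is a measurable partition $D_1,\dots,D_L$ with $\nu(D_l)=\int\psi_l\,d\nu$ for every $l$ and every $\nu$.

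**Lemma A.1.** *Suppose a randomized rule meets the budget $a$ at cost $c$. For each $\varepsilon>0$, some nonrandomized rule with finitely many values meets every constraint strictly and costs at most $c+\varepsilon$.*

*Proof.* With a small probability $\delta$, replace $\tau$ by the constant $(a^1-1,\dots,a^k-1)$. All constraints become strict, and the cost rises by at most $\delta\int m$.

Next, for a large integer $R$, round each coordinate up to a multiple of $1/R$ and clip it to $[-R,R]$. Each $\Phi(\tau^j)$ rises by at most $1/R+\Phi(-R)$, so the constraints stay strict. By monotonicity, $H$ can rise only where $\max_j\tau^j>R$, and there by at most $m(x)$. The added cost tends to zero by dominated convergence.

The rule now takes finitely many values $t^{(l)}$, with probabilities $\psi_l(x)$. Apply the cited theorem to the measures $Q_j$ and $H(x,t^{(l)})\,dx$, and set $\tau=t^{(l)}$ on $D_l$. This changes neither the cost nor the constraints. □

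### A.2 The $n$-step problem

Let $n\ge2$, $h=1/n$ and $w_0=0$. For $w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$, put

$$\mathsf B(w)=\frac{\prod_{i=1}^n\gamma_h(w_i-w_{i-1})}{\gamma_1(w_n)}.$$

For fixed $w_n$, this is the probability density of a Brownian bridge from $0$ to $w_n$ at times $h,\dots,1-h$. It is jointly log-concave in $w$, because the quadratic form $n\sum_i\|w_i-w_{i-1}\|^2-\|w_n\|^2$ is nonnegative by Cauchy–Schwarz.

Let $q_j$ be the density of $Q_j$, and let $\mathbb P_j$ be the nondegenerate Gaussian law with density $\mathsf B(w)q_j(w_n)$. Under $\mathbb P_j$, the conditional law of $w_i$ given $w_1,\dots,w_{i-1}$ has a mean $\mu_i^j$ that is affine in the past and a constant covariance $C_i^j\succ0$. The innovation

$$\xi_i^j=(C_i^j)^{-1/2}(w_i-\mu_i^j)$$

is affine in $(w_1,\dots,w_i)$. Under $\mathbb P_j$ it is standard Gaussian and independent of the past.

A *strategy* chooses vectors $\sigma_i^j\in\mathbb Q^d$ as Borel functions of $w_1,\dots,w_{i-1}$. It generates

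$$t_0^j=a^j,\qquad t_i^j=\sqrt{1+\|\sigma_i^j\|^2}\;t_{i-1}^j+(\sigma_i^j)^\top\xi_i^j. \tag{8}$$

Let $I_H^n(a)$ be the infimum over strategies of $\int H(w_n,t_n)\mathsf B(w)\,dw$.

**Lemma A.2.** *We have $I_H^n\ge I_H$. If $H_0,H_1,H_\lambda$ are compatible, so are $I_{H_0}^n,I_{H_1}^n,I_{H_\lambda}^n$.*

*Proof.* Identity (4) holds because $N-\sigma^\top\xi$ has variance $1+\|\sigma\|^2$ for an independent standard normal $N$. Hence $\Phi(t_i^j)$ is a $\mathbb P_j$-martingale. Given $x$, draw the bridge ending at $x$ and output $t_n$. This randomized rule meets the budget $a$ and has the same cost as the strategy. Lemma A.1 gives $I_H^n\ge I_H$.

For fixed $\sigma\in\mathbb Q^{kd}$, write step $i$ of (8) as $t_i=A_{i,\sigma}(w_1,\dots,w_i,t_{i-1})$. The map $A_{i,\sigma}$ is affine. Define $V_n(w,t)=H(w_n,t)\mathsf B(w)$ and

$$V_{i-1}(w_1,\dots,w_{i-1},t)=\inf_{\sigma\in\mathbb Q^{kd}}\int V_i\big(w_1,\dots,w_i,A_{i,\sigma}(w_1,\dots,w_i,t)\big)\,dw_i. \tag{9}$$

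These functions are Borel because the infimum is countable. They are finite because $H\le m$ and, for $i<n$, the ratio $\gamma_{1-ih}(x-w_i)/\gamma_1(x)$ is bounded in $x$.

By Tonelli's theorem, every strategy costs at least $V_0(a)$. Conversely, fix an enumeration of $\mathbb Q^{kd}$. At step $i$, choose the first $\sigma$ that comes within $\varepsilon\prod_{1\le l<i}\gamma_1(w_l)$ of the infimum in (9). This strategy costs at most $V_0(a)+n\varepsilon$. Thus $V_0=I_H^n$.

The three functions $V_n$ are compatible because $\mathsf B$ is log-concave. Each step of (9) applies a common affine substitution, an integration and an infimum. Backward induction shows that the three functions $V_0$ are compatible. □

### A.3 Affine updates track a smooth rule

**Lemma A.3.** *Fix $j$. Let $F\in C^2(\mathbb R^d)$ be bounded with bounded first and second derivatives, and suppose $\int\Phi(F)\,dQ_j=\Phi(a^j)$. Then the vectors $\sigma_i^j$ can be chosen so that*

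$$\|t_n^j-F(w_n)\|_{L^2(\mathbb P_j)}=O(n^{-1/2}).$$

*Proof.* Drop the index $j$. Constants may depend on $F$, $Q$ and $d$, but not on $n$ or $i$. Write $\mathbb E_i$ for expectation given $w_1,\dots,w_i$.

*Conditional laws.* Write $q(x)\propto\exp(-x^\top Kx/2+\ell^\top x)$ with $K\succ0$, and set $R_s=[sI+(1-s)K]^{-1}$. These matrices are bounded on $[0,1]$. For $s=ih<1$, the conditional density of $w_n$ is proportional to $\gamma_{1-s}(x-w_i)q(x)/\gamma_1(x)$. It is Gaussian with mean $R_s(w_i+(1-s)\ell)$ and covariance $(1-s)R_s$. Conditioning further on $w_n$ and using the law of total covariance gives

$$C_{i+1}=h\Big(1-\frac h{1-s}\Big)I+\frac{h^2}{1-s}R_s.$$

Since $h\le1-s$, we have $\|C_i\|=O(h)$.

The formula for the conditional law of $w_n$ also shows that

$$U_i:=\Phi^{-1}\big(\mathbb E_i\Phi(F(w_n))\big)=v_i(w_i),$$

where $v_i$ and its first two derivatives are uniformly bounded. Here we use that $\Phi(F)$ stays in a compact subinterval of $(0,1)$. The sequence $\Phi(U_i)$ is a martingale, with $U_0=a$ and $U_n=F(w_n)$.

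*One step.* Put $y=v_i(\mu_i)$. Choose $\sigma_i\in\mathbb Q^d$ measurably within distance $h$ of $C_i^{1/2}\nabla v_i(\mu_i)$, and put $\theta_i=\sqrt{1+\|\sigma_i\|^2}$. Then $\|\sigma_i\|=O(\sqrt h)$, and Taylor's formula gives

$$U_i=y+\sigma_i^\top\xi_i+O\big(h(1+\|\xi_i\|^2)\big).$$

Apply $\Phi$, take $\mathbb E_{i-1}$ and use (4). This gives $\Phi(U_{i-1})=\Phi(y/\theta_i)+O(h)$. Both arguments are bounded, so $y=\theta_iU_{i-1}+O(h)$. Hence, with $\widehat U_i=\theta_iU_{i-1}+\sigma_i^\top\xi_i$,

$$\delta_i:=U_i-\widehat U_i=O\big(h(1+\|\xi_i\|^2)\big).$$

The variables $\Phi(U_i)$ and $\Phi(\widehat U_i)$ have the same conditional mean $\Phi(U_{i-1})$. Both $U_i$ and $\widehat U_i$ lie within $O(\sqrt h(1+\|\xi_i\|^2))$ of $y$. The mean value theorem therefore gives $0=\varphi(y)\mathbb E_{i-1}\delta_i+O(h^{3/2})$. Since $y$ is bounded, $\mathbb E_{i-1}\delta_i=O(h^{3/2})$.

*Accumulated error.* Subtracting (8) gives $U_i-t_i=\theta_i(U_{i-1}-t_{i-1})+\delta_i$. The products $\Theta_i=\theta_1\cdots\theta_i$ are predictable, at least one, and uniformly bounded. Therefore

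$$U_n-t_n=\Theta_n\sum_{i=1}^n\frac{\delta_i-\mathbb E_{i-1}\delta_i}{\Theta_i}+\Theta_n\sum_{i=1}^n\frac{\mathbb E_{i-1}\delta_i}{\Theta_i}.$$

The first sum has $n$ orthogonal terms of $L^2$ norm $O(h)$. The second has $n$ terms of size $O(h^{3/2})$. Both are $O(\sqrt h)$ in $L^2$. □

### A.4 Passing to the limit

*Proof of Theorem 3.1.* By Lemma A.2, it suffices to show that $\limsup_nI_H^n(a)\le I_H(a)$ for every cost $H$. Then $I_H^n\to I_H$ pointwise, and compatibility passes to the limit.

Fix $\varepsilon>0$. Lemma A.1 provides a bounded rule $\tau$ with strict constraints and cost at most $I_H(a)+\varepsilon$. Choose $\eta>0$ so that each $\tau^j+2\eta$ still meets its constraint strictly. Approximate $\tau^j+2\eta$ by $F^j\in C_c^\infty$, in measure with respect to $Q_j+m\,dx$, so closely that

$$\int\Phi(F^j)\,dQ_j<\Phi(a^j),\qquad\int_{\{F^j<\tau^j+\eta\}}m\le\varepsilon.$$

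Add a positive constant to $F^j$ to make the first inequality an equality. The second remains true.

Use the vectors from Lemma A.3 for each $j$, and let $\nu_n$ be the finite measure $m(w_n)\mathsf B(w)\,dw$. Its density with respect to $\mathbb P_j$ is $(m/q_j)(w_n)$. This variable is integrable and its law does not depend on $n$, so these densities are uniformly integrable. Lemma A.3 thus gives

$$\nu_n\big(|t_n^j-F^j(w_n)|>\eta\big)\to0.$$

Outside a set of $\nu_n$-measure at most $k\varepsilon+o(1)$, we have $t_n^j\ge\tau^j(w_n)$ for every $j$. There $H(w_n,t_n)\le H(w_n,\tau(w_n))$ by monotonicity. On the exceptional set use $H\le m$. It follows that

$$\limsup_nI_H^n(a)\le I_H(a)+(k+1)\varepsilon.$$

Letting $\varepsilon\downarrow0$ completes the proof. □

## B COVERINGS AND TRIMMED MASSES

*Proof of Corollary 3.2.* Use the costs $H_A(x,t)=\mathbf 1_A(x)\gamma_1(x)\prod_j\Phi(-t^j)$. They are compatible for $A_0,A_1,A_\lambda$ because $\gamma_1$ and $\Phi$ are log-concave. We need two implications.

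First, suppose $A$ has a cover with $Q_j(D_j)<\Phi(a^j)$ for all $j$. Set $\tau^j=R$ on $D_j$ and $\tau^j=-R$ elsewhere. For large $R$ this rule meets the budget and costs at most $\Phi(-R)$. Hence $I_{H_A}(a)=0$.

Second, suppose $I_{H_A}(a)=0$, and let $\varepsilon>0$. Choose $R$ with $\Phi(a^j)/\Phi(R)<\Phi(a^j+\varepsilon)$ for all $j$. For a rule that meets the budget at cost $c$, the sets $D_j=\{\tau^j>R\}$ satisfy $Q_j(D_j)\le\Phi(a^j)/\Phi(R)$. The part of $A$ that they miss has standard Gaussian measure at most $c/\Phi(-R)^k$. Take $c$ small and add that part to $D_1$. By absolute continuity, this gives a cover with $Q_j(D_j)<\Phi(a^j+\varepsilon)$ for all $j$.

Now let $a\in\mathcal U(A_0)$ and $a'\in\mathcal U(A_1)$, and put $\bar a=(1-\lambda)a+\lambda a'$. By the second implication, $I_{H_{A_0}}(a-\varepsilon\mathbf 1)$ and $I_{H_{A_1}}(a'-\varepsilon\mathbf 1)$ are positive for every $\varepsilon>0$. By Theorem 3.1, so is $I_{H_{A_\lambda}}(\bar a-\varepsilon\mathbf 1)$. A cover of $A_\lambda$ meeting the budget $\bar a$ strictly would also meet $\bar a-\varepsilon\mathbf 1$ strictly for small $\varepsilon$, contradicting the first implication. Thus $\bar a\in\mathcal U(A_\lambda)$. □

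*Proof of Corollary 3.3.* By (1), $\beta$ is continuous on $(0,1)$ with values in $(0,1)$. Hence

$$\mathcal U(\mathbb R^d)=\{(a^1,a^2):\Phi(a^2)\le\beta(\Phi(a^1))\}.$$

This is the hypograph of $\Phi^{-1}\circ\beta\circ\Phi$, and it is convex by Corollary 3.2. □

*Proof of Theorem 3.4.* Take $k=1$ and $H(x,t)=p(x)\Phi(-t)$. Compatible functions $p$ give compatible costs. With $\psi=\Phi(-\tau)$,

$$I_H(-a)=\inf\Big\{\int p\psi:\ 0<\psi<1,\ \int\psi\,dQ\ge\Phi(a)\Big\}.$$

This is at least $T_p(a)$. Taking $\psi=(1-\delta)\mathbf 1_A+\delta\Phi(a)$ for an optimal set $A$, and letting $\delta\downarrow0$, shows that it equals $T_p(a)$. Now apply Theorem 3.1. □

## C SEMICONCAVE FUNCTIONS

A continuous function of a Gaussian vector has a law whose support is an interval, so its rearrangement is continuous. This covers the variables below, since $E$ has the law of $\|y\|^2/2$ for a standard Gaussian $y\in\mathbb R^2$.

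*Proof of Theorem 3.5, part 1.* The function $p=\min\{e^{g/\rho}\gamma_1,e^{c/\rho}\gamma_1\}$ is integrable. It is log-concave as a minimum of two log-concave functions. Its log ratio has rearrangement $\min\{g^*,c\}/\rho$. By (1), $\log T_p=M$ on $(-\infty,a]$ whenever $c\ge g^*(a)$. Apply Theorem 3.4.

*Part 2.* By scaling, take $\rho=1$. We may add $\varepsilon x_0$ to $g$, where $x_0$ is a new Gaussian coordinate. This preserves the hypothesis. As $\varepsilon\downarrow0$, the rearrangements converge pointwise to their continuous limit, which preserves the conclusion. We may therefore assume that $g(Z)$ has a smooth positive density. Then $G=g^*$ is a smooth bijection of $\mathbb R$ with $G'>0$.

Let $X=g(Z)+E$, $Y=X^*$ and $f=f(a)=e^{M(a)-G(a)}$. Conditioning on $g(Z)$ shows that $X$ has density $f$ at $G(a)$, and that

$$\Pr(X\le G(a))=\int_{-\infty}^a\big(1-e^{G(z)-G(a)}\big)\varphi(z)\,dz=\Phi(a)-f.$$

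Define $t=t(a)<a$ by $\Phi(t)=\Phi(a)-f$, so that $Y(t)=G(a)$. As $a$ ranges over $\mathbb R$, so does $t$. Differentiation gives

$$M'=\frac{\varphi(a)}f,\qquad f'=\varphi(a)-fG',\qquad t'=\frac{fG'}{\varphi(t)},\qquad Y'(t)=\frac{\varphi(t)}f.$$

By part 1, $(\log M')'=G'-M'-a\le0$. Equivalently,$$0<fG'\le af+\varphi(a).$$

Differentiating $Y'$ and using this bound,

$$Y''(t)=-\frac{t\varphi(t)}f+\frac{\varphi(t)^2}{f^2}\Big(1-\frac{\varphi(a)}{fG'}\Big)\le\frac{\varphi(t)^2}f\Big(\frac a{af+\varphi(a)}-\frac t{\varphi(t)}\Big). \tag{10}$$

Hold $t$ fixed, and for $z\ge t$ put $D(z)=z[\Phi(z)-\Phi(t)]+\varphi(z)$. Then $D(t)=\varphi(t)$, $D(a)=af+\varphi(a)$ and $D'(z)=\Phi(z)-\Phi(t)\ge0$. Consequently,

$$\Big(\frac z{D(z)}\Big)'=\frac{\varphi(z)}{D(z)^2}\le\frac{\varphi(z)}{\varphi(t)^2}.$$

Integrating from $t$ to $a$ bounds the last bracket in (10) by $f/\varphi(t)^2$. Hence $Y''\le1$.

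*Part 3.* The function $g(x)-\rho'\|y\|^2/2$ on $\mathbb R^{d+2}$ is $\rho$-semiconcave and has the law of $g(Z)-\rho'E'$. Part 2 gives $Y''\le\rho$. Now apply the same argument to $-g$, with $\rho$ and $\rho'$ exchanged. The resulting rearrangement is $t\mapsto-Y(-t)$, so $Y''\ge-\rho'$. □

*Proof of Corollary 5.1.* Continuity of $g^*$ gives $g^*(a)=s$. Also $e^{M(a)}=e^{s/\rho}\pi_\rho$, so $M'(a)=b$. For $z\ge a$, concavity of $M$ yields

$$e^{g^*(z)/\rho}\varphi(z)=M'(z)e^{M(z)}\le b\,e^{M(a)+b(z-a)}=e^{s/\rho}\varphi(a)e^{b(z-a)}.$$

Taking logarithms,

$$g^*(z)\le s+\rho b(z-a)+\frac\rho2(z^2-a^2).$$

Setting $z=a+u$ proves (6). Finally,

$$\mathbb E_Qe^g=e^s\pi_1+\int_a^\infty e^{g^*(z)}\varphi(z)\,dz\le e^s\pi_1+\frac{e^{s-\rho ab-\rho a^2/2}}{\sqrt{2\pi}}\int_a^\infty e^{\rho bz-\kappa z^2/2}\,dz.$$

Completing the square gives (7). □
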